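# Sequence Submodular Maximization Is Polynomially Inapproximable

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence submodularity models the value of an ordered list of items as a monotone submodular function of the edges that the list induces in a directed graph. Known algorithms lose a factor polynomial in the number $n$ of items, whereas known hardness factors are conditional and subpolynomial. We prove, with no complexity assumption, that a polynomial loss is unavoidable. No algorithm that makes polynomially many value queries achieves a factor of $n^{1/44-\varepsilon}$, even for matroid rank functions on bipartite acyclic graphs and with unlimited computation. For hyperedges of size $r$, the best factor is $n^{\Theta(r)}$. A polynomial lower bound persists for quasi-polynomially many queries. It also holds for objectives given by circuits, unless 3SAT on $N$ variables can be solved in randomized time $2^{O(\sqrt{N\log N})}$. The proofs rest on a new family of matroids that hides one dense subgraph in a fully known graph.

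## 1 Introduction

The value of a recommendation often depends on what came before it. A course, for instance, is worth more to a student who has already taken its prerequisites. Tschiatschek et al. (2017) captured such effects by a directed graph on the items and a submodular function on its edges. Mitrovic et al. (2018) gave greedy algorithms for general graphs and hypergraphs, and Mitrovic et al. (2019) extended the model to items with random states.

All of these guarantees depend on the degree of the graph. Sequence-Greedy loses a factor of $O(d_{\rm in})$, where $d_{\rm in}$ is the largest in-degree, and this can be linear in $n$. Mitrovic et al. (2019) asked how much of the loss is necessary. They observed that the problem contains densest $k$ subgraph (DkS). By Manurangsi (2017), the exponential time hypothesis therefore excludes a factor of $n^{1/(\log\log n)^c}$. They left the approximability of the problem open.

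Their bound leaves room for an $n^{\varepsilon}$-approximation for every $\varepsilon>0$, and later work on DkS does not remove this possibility. Under weaker hypotheses, the known hardness factor is $2^{(\log n)^{1-\varepsilon}}$, again due to Manurangsi (see MIT Hardness Group et al., 2026, Section 5). To our knowledge, polynomial hardness of DkS is known only under conjectures that already assert a polynomial gap, or against restricted algorithms such as sum-of-squares (Jones et al., 2023).

In this paper, we prove polynomial lower bounds for sequence submodular maximization without going through DkS. Dense subgraphs are plentiful in our instances. The difficulty is to find one whose edges are not redundant under the objective.

**Other Related Work.** Hiding a good solution behind an uninformative oracle goes back to Nemhauser and Wolsey (1978). The method gives polynomial lower bounds for constrained submodular minimization (Svitkina and Fleischer, 2011), and for maximization when the constraint is itself an oracle (Iyer and Bilmes, 2013). Our constraint is explicit. The closest matroids we know are those of Balcan and Harvey (2018), who prescribe high or low ranks on a family of nearly disjoint sets. We must instead control all induced subgraphs, which overlap heavily. We borrow the term *overlap gap* from random optimization (Gamarnik, 2021), where it serves a different purpose. Our passage from oracles to circuits follows the list-decoding idea of Dobzinski and Vondrák (2012).

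**Our Contributions.**

- In Section 3, we construct the hidden matroids and state our lower bounds. To our knowledge, these are the first unconditional polynomial lower bounds for deterministic sequence submodular maximization.
- In Appendix B, we prove the bounds for graphs, for hypergraphs, and for quasi-polynomially many queries.
- In Appendix C, we replace the oracle by an explicit circuit.

## 2 Sequence Submodularity with a Value Oracle

An instance consists of a directed graph $G=(V,E)$ on $n$ vertices, a budget $k$, and a monotone submodular function $h:2^E\to\mathbb R_{\ge0}$. A sequence $\sigma$ of distinct vertices has value
$$f(\sigma)=h(E(\sigma)),\qquad E(\sigma)=\{(\sigma_i,\sigma_j)\in E: i\le j\}.$$
We write OPT for the largest value of a sequence of length at most $k$. In a directed hypergraph, each hyperedge is a sequence of vertices, and it belongs to $E(\sigma)$ if it is a subsequence of $\sigma$.

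An algorithm knows $G$ and $k$, and may query $h(S)$ for any $S\subseteq E$, feasible or not. It may be randomized, and we count only its queries. It achieves factor $\alpha$ if $\mathbb E f(\sigma)\ge \mathrm{OPT}/\alpha$ on every instance.

Our objectives are **matroid rank functions**: submodular functions with $h(\varnothing)=0$ and all marginal gains in $\{0,1\}$. Every item has a single state. The lower bounds therefore also apply to the adaptive model of Mitrovic et al. (2019), with weak submodularity parameter $\gamma=1$.

Our graphs are bipartite, with all edges directed from left to right. Listing left vertices first induces every edge inside the chosen set, so we can ignore directions. We write $E[U]$ for the set of edges inside $U$ and $e(U)$ for their number. The number of edges between disjoint sets $U$ and $Y$ is $e(U,Y)$, and $N(u)$ is the set of neighbors of $u$.

## 3 Hidden Matroids and Theoretical Results

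Fix a graph and positive integers $\ell,\tau,R$. We start from the truncated transversal matroid
$$h_0(S)=\min\Big\{R,\ \min_{U\subseteq V}\big(2\ell|U|+|S\setminus E[U]|\big)\Big\}.$$
Here one pays $2\ell$ to open a vertex, and one pays $1$ for each edge of $S$ whose endpoints are not both open. In particular,
$$h_0(E[U])\le 2\ell|U|\quad\text{for every }U\subseteq V.\tag{1}$$
We will raise the value of one induced subgraph $E[K]$ to $R$ while changing almost no answers. A larger set $W$ will contain the vertices that are strongly connected to $K$.

**Definition 1.** A pair $K\subseteq W\subseteq V$ is a **plant** if

- **(P1)** $e(K)\ge R+\ell\tau$;
- **(P2)** $e(X)<\ell|X|/4$ for every nonempty $X\subseteq K$ with $|X|\le2\tau$;
- **(P3)** $e(K,Y)\le\ell\tau/2$ for every $Y\subseteq V\setminus W$ with $|Y|\le R/\ell$.

A random pair $(K,W)$ is **$\delta$-spread** if $\Pr[|A\cap W|>\ell]\le\delta$ for every vertex $u$ and every fixed $A\subseteq N(u)$ with $|A|\le2\ell$.

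**Definition 2.** Given a plant, a **cover** is a pair $(U,X)$ with $U\subseteq V$ and $X\subseteq U\cap K$. It is **small** if $|X|\le2\tau$. The vertices of $(U\cap K)\setminus X$ are **half-open**. An edge of $E[U]$ belongs to $C(U,X)$ if, whenever one of its endpoints is half-open, the other lies in $W\setminus K$. Define
$$g_S(U,X)=\ell\big(2|U\setminus K|+|U\cap K|+|X|\big)+|S\setminus C(U,X)|,$$
$$h_{K,W}(S)=\min\Big\{R,\ \min_{(U,X)\text{ small}}g_S(U,X)\Big\}.$$

Thus a half-open vertex costs half as much, and only $2\tau$ vertices of $K$ may be fully opened. A size limit of this kind normally destroys submodularity, because it is not preserved by unions. Our main observation is an overlap gap: an optimal cover of cost below $R$ uses at most half of its allowance. The union of two such covers is therefore still small.

**Proposition 1.** *For a $\delta$-spread random plant, $h_0$ and $h_{K,W}$ are matroid rank functions, $h_{K,W}(E[K])=R$, and every fixed $S\subseteq E$ satisfies $\Pr[h_{K,W}(S)\ne h_0(S)]\le|V|\delta$.*

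It remains to find spread plants with $R$ polynomially larger than $\ell|K|$. We first do so in a tensor power of a point–line incidence graph, where $K$ encodes a secret matching between coordinates.

**Theorem 1.** *For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n$, there are a bipartite acyclic graph on $n$ vertices and a budget with the following property. For every algorithm making at most $n^{\kappa\log\log n}$ queries, some matroid rank function $h$ gives*
$$\mathbb E f(\sigma)\le n^{-1/44+\varepsilon}\cdot\mathrm{OPT}.$$

For hypergraphs, the exponent grows linearly with the size of the hyperedges.

**Theorem 2.** *For every fixed $r\ge2$, the same statement holds for hypergraphs whose hyperedges have at most $r$ vertices, with*
$$\mathbb E f(\sigma)\le n^{-\lfloor r/2\rfloor/44+\varepsilon}\cdot\mathrm{OPT}.$$

A second construction, in which $K$ is the graph of a random multilinear map, withstands many more queries.

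**Theorem 3.** *For every $t\ge1$ there is $\alpha>0$ such that no algorithm making at most $2^{(\log n)^t}$ queries achieves factor $n^{\alpha}$, even for matroid rank functions on bipartite acyclic graphs.*

The obstacle also remains when the algorithm can inspect the objective.

**Theorem 4.** *There is $\alpha>0$ with the following property. Suppose a randomized polynomial-time algorithm achieves factor $n^{\alpha}$ on bipartite acyclic graphs whenever $h$ is a matroid rank function given by a Boolean circuit. Then 3SAT on $N$ variables can be solved in randomized time $2^{O(\sqrt{N\log N})}$.*

**Consequences.** A modular objective can be learned with $|E|$ queries and then optimized exactly in our model. Theorem 1 therefore shows that even an exact solver for weighted DkS would not give a subpolynomial approximation for submodular objectives. The instances of Theorem 1 also force a loss of $d_{\rm in}^{1/22-\varepsilon}$ at in-degree $d_{\rm in}=\Theta(\sqrt n)$.

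**Tightness of Theoretical Results.** For fixed $r$, Hyper Sequence-Greedy (Mitrovic et al., 2018), with enumeration when $k<2r$, achieves factor $O(n^{r-1})$. Together with Theorem 2, this shows that the best factor with polynomially many queries is $n^{\Theta(r)}$. We do not determine the constant in the exponent. Our results also give no new hardness for DkS itself, which admits an $O(n^{1/4+\varepsilon})$-approximation (Bhaskara et al., 2010).

## 4 Conclusion

Sequence submodular maximization requires a polynomial loss, even without random states or conflicting order preferences. Subpolynomial guarantees must therefore restrict the graph or the objective, and neither acyclicity nor matroid structure suffices. The exact exponent remains open, as does the question of whether a polynomial gap can survive $2^{n^{\Omega(1)}}$ queries.

## A Table of Notations

| Symbol | Meaning |
|---|---|
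| $K$, $W$ | The hidden solution and the set surrounding it |
| $2\ell$ | The price of fully opening a vertex |
| $2\tau$ | The number of vertices of $K$ that may be fully opened |
| $R$ | The truncation level, and the value of the hidden solution |
| $(U,X)$, $C(U,X)$ | A cover and the edges it covers |
| $g_S(U,X)$ | The cost of a cover for the query $S$ |
| $\delta$ | The spread parameter |
| $M$ | The size parameter of a construction, with $M=\Theta(\log n)$ |

Other symbols are local to each construction. Throughout, $M$ is sufficiently large.

## B Proofs

### B.1 Hidden Matroids

In this section, we prove Proposition 1. Unions and intersections of covers are taken componentwise.

**Observation 1.** *For all $S,S'\subseteq E$ and all covers $P,P'$,*
$$g_{S\cup S'}(P\cup P')+g_{S\cap S'}(P\cap P')\le g_S(P)+g_{S'}(P').$$

*Proof.* The vertex prices are modular. For each edge, being covered is a conjunction of conditions of the forms $u\in U$ and $u\in X$. Writing $C=C(P)$ and $C'=C(P')$, we get $C(P\cap P')=C\cap C'$ and $C(P\cup P')\supseteq C\cup C'$. Finally, one checks edge by edge that
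$$|(S\cup S')\setminus(C\cup C')|+|(S\cap S')\setminus(C\cap C')|\le|S\setminus C|+|S'\setminus C'|.\qquad\square$$

**Lemma 1 (overlap gap).** *If $(U,X)$ minimizes $g_S$ among small covers and $g_S(U,X)<R$, then $|X|\le\tau$.*

*Proof.* Every vertex of $U$ costs at least $\ell$, so $|U|\le R/\ell$. Replacing $X$ by $\varnothing$ saves $\ell|X|$. An edge that becomes uncovered either lies inside $X$ or joins $X$ to $U\setminus W$. By optimality, (P2) and (P3),
$$\ell|X|\le e(X)+e(K,U\setminus W)\le\ell\tau/2+\ell\tau/2.\qquad\square$$

**Lemma 2.** *Both $h_0$ and $h=h_{K,W}$ are matroid rank functions, and $h(E[K])=R$.*

*Proof.* By definition, $h$ is integral, $h(\varnothing)=0$, and adding an edge increases $h$ by $0$ or $1$. Consider two sets $S,S'$.

If $h(S)=R$, then $h(S\cup S')\le h(S)$ and $h(S\cap S')\le h(S')$, so the submodular inequality holds. The case $h(S')=R$ is symmetric. Otherwise, take optimal small covers for $S$ and $S'$. Their intersection is small, and so is their union by Lemma 1. Observation 1 now gives the submodular inequality. The same argument with $K=W=\varnothing$ applies to $h_0$.

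Among the edges of $E[K]$, a small cover covers only the $e(X)\le\ell\tau/2$ edges inside $X$. By (P1), at least $R$ edges remain uncovered. $\square$

Next we identify the queries on which the two functions can differ. Given $S$, choose a largest set $I\subseteq S$ whose edges can each be assigned to one of their endpoints, with no vertex receiving more than $2\ell$ edges. König's theorem, applied to the edges of $S$ and $2\ell$ copies of each vertex, gives
$$|I|=\min_{U\subseteq V}\big(2\ell|U|+|S\setminus E[U]|\big).\tag{2}$$
Fix $I$ and its assignment by a deterministic matching algorithm. Let $A_u(S)\subseteq N(u)$ consist of the other endpoints of the edges assigned to $u$. This set has at most $2\ell$ elements and does not depend on the plant.

**Lemma 3.** *If $|A_u(S)\cap W|\le\ell$ for every vertex $u$, then $h_{K,W}(S)=h_0(S)$.*

*Proof.* Take any cover $(U,X)$, and count the edges of $I\cap C(U,X)$ assigned to a vertex $u$. There are none if $u\notin U$. There are at most $|A_u(S)\cap W|\le\ell$ if $u$ is half-open, and at most $2\ell$ otherwise. In each case the count is at most the price of $u$. Hence $g_S(U,X)\ge|I|$, and $h_{K,W}(S)\ge h_0(S)$.

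For the reverse inequality we may assume $h_0(S)<R$. Let $U$ attain the minimum in (2), so that $|U|\le R/\ell$. We have
$$|I\cap E[U]|\le2\ell|U|,\qquad |I\setminus E[U]|\le|S\setminus E[U]|,$$
and (2) forces equality in both. Thus every $u\in U$ has $|A_u(S)|=2\ell$ and $A_u(S)\subseteq U$. By hypothesis, $u$ then has at least $\ell$ neighbors in $U\setminus W$. Now (P3) gives
$$\ell|U\cap K|\le e(K,U\setminus W)\le\ell\tau/2.$$
So $(U,U\cap K)$ is a small cover. It has no half-open vertices, and its cost is $h_0(S)$. $\square$

Proposition 1 follows from Lemmas 2 and 3 and a union bound over $u$. We use it in the following form.

**Corollary 1.** *Suppose there is a $\delta$-spread random plant. Consider an algorithm that makes at most $T$ queries and always outputs a set $S$ with $h_0(S)\le R_0$. For some plant, its output on the oracle $h_{K,W}$ satisfies*
$$\mathbb E\,h_{K,W}(S)\le R_0+(T+1)|V|\delta R.$$

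*Proof.* Fix the algorithm's random bits and run it on $h_0$. Its queries and its output are at most $T+1$ fixed sets. Except with probability $(T+1)|V|\delta$, the function $h_{K,W}$ agrees with $h_0$ on all of them. In that case the run on $h_{K,W}$ is identical and has value at most $R_0$. Otherwise its value is at most $R$. Average over the random bits and the plant. $\square$

### B.2 Proof of Theorems 1 and 2

We prove the lower bound $n^{p/44-\varepsilon}$ for hyperedges of size $2p$, where $p=\lfloor r/2\rfloor$. Theorem 1 is the case $p=1$.

Fix an integer $b\ge\max\{44,2p,2p/\varepsilon\}$ and a prime $q\ge2^{16b^2}$. Let $M$ be a multiple of $11bp$, and put $w=M/b$ and $\Lambda=q^{M/11}$. Note that $q^w\ge2^{M+1}$.

**The graph.** The base graph has a copy of $\mathbb F_q^2$ on each side, and it joins $(y_1,y_2)$ to $(z_1,z_2)$ when $y_2+z_2=y_1z_1$. It is $q$-regular, and two distinct vertices on the same side have at most one common neighbor.

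A vertex of $G$ is a word $x=(x_1,\dots,x_M;x'_1,\dots,x'_M)$ of base vertices, all from the same side. Two words are adjacent if they are adjacent in every coordinate. Thus $|V|=2\Lambda^{44}$, and $G$ is $\Lambda^{22}$-regular.

**The plant.** Split $[M]$ into $p$ equal blocks. Let $\pi$ be uniform among the permutations of $[M]$ that preserve every block. Define
$$K=\{x: x'_j=x_{\pi(j)}\text{ for all }j\},$$
$$W=\{x: x'_j=x_{\pi(j)}\text{ for at least }6M/11\text{ indices }j\},$$
$$\ell=\Lambda^{10}q^{4w}=\Lambda^{10+44/b},\qquad\tau=\Lambda^{19},\qquad R=\lfloor\Lambda^{33}/2\rfloor.$$

**Lemma 4.** *For every $\pi$, the pair $(K,W)$ is a plant.*

*Proof.* The graph induced by $K$ is the $M$-th tensor power of the base graph. Hence $e(K)=\Lambda^{33}$. Since $\ell\tau\le\Lambda^{30}$, (P1) holds.

For (P2) we use a standard estimate for the finite Radon transform, whose proof we include. Let $B$ be the biadjacency matrix of the base graph, and put $B_0=B-\mathbf 1\mathbf 1^\top/q$. We have $BB^\top=qI+\mathbf 1\mathbf 1^\top-B_1$, where $B_1$ is block diagonal with all-ones blocks. Therefore $\|B_0\|_{2\to2}\le\sqrt q$. Also $\|B_0\|_{1\to\infty}\le1$, so Riesz–Thorin interpolation gives $\|B_0\|_{3/2\to3}\le q^{1/3}$. As $\|\mathbf 1\mathbf 1^\top/q\|_{3/2\to3}=q^{1/3}$, we get $\|B\|_{3/2\to3}\le2q^{1/3}$.

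By Minkowski's inequality, this norm is submultiplicative under tensor products. If a nonempty $X\subseteq K$ has sides $X_1,X_2$ and $|X|\le2\tau$, then
$$e(X)\le2^M\Lambda^{11/3}(|X_1||X_2|)^{2/3}\le2^M\Lambda^{11/3}\tau^{1/3}\frac{|X|}2=2^{M-1}\Lambda^{10}|X|<\frac{\ell|X|}4.$$

For (P3), let $x\notin W$. A neighbor of $x$ in $K$ is specified by choosing, for each $j$, a common neighbor of $x'_j$ and $x_{\pi(j)}$. There are $q$ choices when the two are equal, and at most one otherwise. So $x$ has at most $\Lambda^6$ neighbors in $K$, and
$$e(K,Y)\le R\Lambda^6/\ell\le\Lambda^{29}/2\le\ell\tau/2.\qquad\square$$

**Lemma 5.** *The random plant is $M^{-w/2}$-spread.*

*Proof.* Fix a nonempty $A\subseteq N(u)$ with $|A|\le2\ell$. Let $s=\lceil2b\log M/\log q\rceil$. Draw $s$ independent uniform words from $A$ and write them as the rows of an array. Say that the array *certifies* $\pi$ if there is a set $J_0$ of $w$ indices such that

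- the primed columns indexed by $J_0$ are pairwise distinct, and
- primed column $j$ equals unprimed column $\pi(j)$ for every $j\in J_0$.

First fix the array. If it certifies $\pi$ through $J_0$, then the two sets $J_0$ and $\pi(J_0)$ determine $\pi$ on $J_0$. Since $w\le M/(2p)$, a random $\pi$ takes $w$ prescribed values with probability at most $(2p/M)^w$. Hence
$$\Pr_\pi[\text{the array certifies }\pi]\le4^M(2p/M)^w.\tag{3}$$

Now fix $\pi$ with $|A\cap W|>\ell$. By pigeonhole, there is a set $J$ of $6M/11$ indices for which
$$A'=\{x\in A:x'_j=x_{\pi(j)}\text{ for all }j\in J\}$$
has at least $2^{-M}\ell$ elements. All rows lie in $A'$ with probability at least $2^{-(M+1)s}$. Condition on this event, so that the rows are independent and uniform in $A'$.

For $x\in A'$, the subword $x'_J$ determines $12M/11$ coordinates of $x$. Each of the other $10M/11$ coordinates has at most $q$ possible values, because $x\in N(u)$. So each value of $x'_J$ has probability at most $\Lambda^{10}2^M/\ell\le q^{-3w}$.

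There are at most $q^{2sw}M^M$ arrays of shape $s\times|J|$ with fewer than $w$ distinct columns. The primed columns indexed by $J$ form such an array with probability at most $q^{-sw}M^M\le1/2$. Otherwise the full array certifies $\pi$. Comparing with (3) gives
$$\Pr_\pi[|A\cap W|>\ell]\le2^{(M+1)s+1}\,4^M(2p/M)^w.$$
By the choice of $q$, we have $(M+1)s\le(w/4)\log_2M+2M$. The right-hand side is therefore at most $2^{O(M)}M^{-3w/4}\le M^{-w/2}$. $\square$

*Proof of Theorems 1 and 2.* Cut each word $x$ into $p$ *pieces*, one for each block. The piece for a block records the side of $x$, the block, and the symbols $x_j,x'_j$ for $j$ in that block. The items are all $n=2p\Lambda^{44/p}$ possible pieces.

Each edge $xy$ of $G$, with $x$ on the left, becomes the hyperedge that lists the pieces of $x$ and then those of $y$, both in block order. We identify hyperedges with edges of $G$, use the objective $h_{K,W}$, and set $k=2p\Lambda^{22/p}$. For $p=1$, this is just $G$ directed from left to right.

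Since $\pi$ preserves the blocks, the words of $K$ use exactly $k$ pieces. Listing these by side and block induces $E[K]$, so $\mathrm{OPT}=R$.

Given any feasible sequence, let $U$ be the set of words all of whose pieces occur in it. The AM–GM inequality gives $|U|\le2(k/p)^p=2^{p+1}\Lambda^{22}$. Every induced hyperedge lies in $E[U]$. By (1), we may therefore apply Corollary 1 with $R_0=2^{p+2}\ell\Lambda^{22}$.

We have $\log n=\Theta(M)$. For small enough $\kappa$ and $T\le n^{\kappa\log\log n}$, it follows that $(T+1)|V|M^{-w/2}R\le1$. So, for some plant,
$$\frac{\mathbb Ef(\sigma)}{\mathrm{OPT}}\le\frac{R_0+1}{R}=O\big(\Lambda^{-1+44/b}\big)=O\big(n^{-p/44+p/b}\big).$$
Recall that $p/b\le\varepsilon/2$. Consecutive admissible values of $n$ differ by a constant factor, so adding isolated items gives the result for all large $n$. $\square$

### B.3 Proof of Theorem 3

For each fixed integer $t\ge1$, we construct a $2^{-\Omega(M^t)}$-spread plant with a polynomial gap. We use three standard inequalities. The first two are in Boucheron et al. (2013), and the third is a case of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10).

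- **Talagrand's inequality.** A convex $L$-Lipschitz function of independent uniform signs differs from its mean by more than $y$ with probability at most $O(1)\exp(-\Omega(y^2/L^2))$.
- **Gaussian concentration.** If a Gaussian vector $\xi$ has covariance of operator norm at most $v$, then $\mathrm{Var}\|\xi\|\le v$ and $\Pr[\|\xi\|\le\mathbb E\|\xi\|-y]\le\exp(-y^2/(2v))$.
- **Hypercontractivity.** If $F=\sum_IF_I$ is the orthogonal (Efron–Stein) decomposition of a function of independent uniform three-valued variables, then $\sum_I8^{-|I|}\|F_I\|_2^2\le\|F\|_{4/3}^2$.

**An auxiliary graph.** Let $\Sigma$ consist of three unit vectors in $\mathbb R^2$ at mutual angle $120^\circ$. The graph $H$ has sides $\Sigma^{tM}$ and $(-\Sigma)^{tM}$. Two words are adjacent if their inner product is $1/2$ in every coordinate. So $H$ has $k=2\cdot3^{tM}$ vertices and degree $D=2^{tM}$.

Split a word $a$ into $t$ groups of $M$ coordinates. Scale each group by $M^{-1/2}$ to get unit vectors $a^1,\dots,a^t\in\mathbb R^{2M}$, and put $v_a=a^1\otimes\dots\otimes a^t$. Set
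$$\lambda=2^{-t},\qquad\beta=\sqrt{1-\lambda^2},\qquad\nu=(3/4)^t/4.$$
For adjacent $a$ and $c$, the vector $v_c-\lambda v_a$ is orthogonal to $v_a$ and has norm $\beta$.

**Lemma 6.** *Every $X\subseteq V(H)$ induces at most $\frac{kD}2(|X|/k)^{7/6}$ edges. Moreover, let $c$ be a uniform neighbor of a fixed vertex $a$.*

1. *For every constant $y>0$ and every $z$ with $\|z\|\le1$, we have $\Pr[|\langle z,v_c-\lambda v_a\rangle|>y]\le\exp(-\Omega(M))$.*
2. *For every subspace $Z$ of dimension at most $M^t/2$, we have $\Pr[\mathrm{dist}(v_c,Z)<\nu]\le\exp(-\Omega(M))$.*

*The implicit constants depend only on $t$ and $y$.*

*Proof.* Identify the two sides by negation. In one coordinate, averaging over neighbors has eigenvalue $1$ on constants and $-1/2$ on their orthogonal complement. For an indicator $F$ of density $\mu$, Hölder's inequality and hypercontractivity give
$$\sum_I2^{-|I|}\|F_I\|_2^2\le(\mu^{3/2})^{1/3}\mu^{2/3}=\mu^{7/6}.$$
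By Cauchy–Schwarz, a set with densities $\mu_1,\mu_2$ on the two sides induces at most a $(\mu_1\mu_2)^{7/12}\le(|X|/k)^{7/6}$ fraction of the edges.

For a uniform neighbor $c$, we can write
$$c^i=\tfrac12a^i+\sqrt{\tfrac3{4M}}\sum_{j=1}^M\chi_{ij}o_{ij}.$$
Here the $\chi_{ij}$ are independent signs, and $o_{i1},\dots,o_{iM}$ are orthonormal and orthogonal to $a^i$. It follows that $\mathbb Ev_c=\lambda v_a$. It also follows that $\mathbb Ev_cv_c^\top\succeq(3/(4M))^t\,\Pi$ for an orthogonal projection $\Pi$ of rank $M^t$.

Let $F$ be any convex $1$-Lipschitz function, and reveal the $t$ groups one at a time. At step $i$, the conditional expectation of $F(v_c)$ is a convex, $M^{-1/2}$-Lipschitz function of the signs in group $i$. Applying Talagrand's inequality $t$ times gives
$$\Pr[|F(v_c)-\mathbb EF(v_c)|>y]\le\exp(-\Omega(M)).$$
Part 1 follows by taking $F$ linear. For part 2, take $F=\mathrm{dist}(\cdot,Z)$ and note that
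$$\mathbb EF(v_c)\ge\mathbb EF(v_c)^2\ge(3/(4M))^t(M^t-\dim Z)\ge2\nu.\qquad\square$$

**The graph.** Put $\theta=\nu/1000$. Fix a rational $\zeta\in(0,\theta)$ with $(\beta+6\zeta)^2\le\beta^2+\lambda^2\theta^2$. Let $m=\lfloor\eta M\rfloor$, where $\eta>0$ is a sufficiently small constant, chosen after all the other constants.

The label set $\mathcal B$ consists of the points of norm at most $2$ in the grid $(\zeta/\sqrt m)\mathbb Z^m$. Comparing volumes gives $|\mathcal B|\le\exp(C_0m)$, where $C_0$ depends only on $\zeta$.

The graph $G$ has vertex set $V(H)\times\mathcal B$, so $\log n=\Theta(M)$. It joins $(a,b)$ to $(c,d)$ if $ac$ is an edge of $H$ and
$$\|d-\lambda b\|\le\beta+3\zeta,\qquad\|b-\lambda d\|\le\beta+3\zeta.$$

**The plant.** Let $\Gamma$ be an $m\times(2M)^t$ matrix with independent $\mathcal N(0,1/m)$ entries. For each $a$, let $b_a$ be a grid point within distance $\zeta$ of $\Gamma v_a$, chosen by any fixed rule. The nearest grid point is within $\zeta/2$, so an approximation of $\Gamma$ suffices to find one. Define
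$$K=\{(a,b_a):\|b_a\|\le2\},\qquad W=\{(a,b)\in V:\|b-b_a\|\le2\theta\},$$
$$\rho=\exp(\zeta^2m/80),\qquad\ell=\lceil D/\rho\rceil,\qquad\tau=\lfloor k/\rho^7\rfloor,\qquad R=\lfloor kD/8\rfloor.$$

**Lemma 7.** *With probability at least $1/2$, the pair $(K,W)$ is a plant.*

*Proof.* For each fixed vector $z$, the norm $\|\Gamma z\|$ concentrates around $\|z\|$. Apply this to $v_a$, $v_c$, $v_c-\lambda v_a$ and $v_a-\lambda v_c$. It shows that each edge $ac$ of $H$ gives an edge inside $K$ with probability $1-o(1)$. By Markov's inequality, $e(K)\ge kD/4$ with probability $1-o(1)$. This implies (P1), since $\ell\tau=\Theta(kD\rho^{-8})$.

The set $K$ projects injectively into $H$. So Lemma 6 gives (P2): for nonempty $X\subseteq K$ with $|X|\le2\tau$,
$$e(X)\le\tfrac D2(2\rho^{-7})^{1/6}|X|<\ell|X|/4.$$

For (P3), let $s=\lceil8C_0/\zeta^2\rceil$, so that $|\mathcal B|\le\rho^{10s}$. This constant does not depend on $\eta$. Fix $x=(a,b)$, and let $\deg_K(x)$ be its number of neighbors in $K$. Draw independent uniform neighbors $c_1,\dots,c_s$ of $a$ in $H$, and put $z_i=v_{c_i}-\lambda v_a$. By Lemma 6, except with probability $\exp(-\Omega(M))$, we have $|\langle z_i,z_j\rangle|\le1/s$ for all $i\ne j$. The Gram matrix of the $z_i$ then has norm at most $2$.

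Condition on such $c_i$. If $x\notin W$, then $\|\Gamma v_a-b\|>\theta$, so condition also on any value of $\Gamma v_a$ with this property. The vectors $\Gamma z_i$ are jointly independent of $\Gamma v_a$. Therefore
$$\xi=(\Gamma v_{c_i}-\lambda b)_{i\le s}=\big(\Gamma z_i+\lambda(\Gamma v_a-b)\big)_{i\le s}$$
is Gaussian with covariance of norm at most $2/m$, and
$$\mathbb E\|\xi\|^2\ge s(\beta^2+\lambda^2\theta^2)\ge s(\beta+6\zeta)^2.$$
The variance bound gives $\mathbb E\|\xi\|\ge\sqrt s(\beta+5\zeta)$.

If every $(c_i,b_{c_i})$ is a neighbor of $x$, then $\|\xi\|\le\sqrt s(\beta+4\zeta)$. This has probability at most $\exp(-s\zeta^2m/4)=\rho^{-20s}$. For small enough $\eta$, we conclude that
$$\mathbb E\big[\mathbf 1_{x\notin W}(\deg_K(x)/D)^s\big]\le\rho^{-20s}+\exp(-\Omega(M))\le2\rho^{-20s}.$$
Sum over the $k|\mathcal B|$ vertices and apply Markov's inequality. With probability at least $3/4$,
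$$\sum_{x\notin W}\deg_K(x)^s\le8k(D\rho^{-10})^s.$$
On this event, take any $Y\subseteq V\setminus W$ with $|Y|\le R/\ell\le\rho k$. Hölder's inequality yields
$$e(K,Y)\le(\rho k)^{1-1/s}(8k)^{1/s}D\rho^{-10}\le8kD\rho^{-9}\le\ell\tau/2.\qquad\square$$

We need two more observations. The first holds because a ball of radius $y$ in $\mathbb R^j$ has volume at most $(2\pi\mathrm e\,y^2/j)^{j/2}$.

**Observation 2.** *A random vector in $\mathbb R^j$ with density at most $(2\pi\nu^2/m)^{-j/2}$ lies in a given ball of radius $y\sqrt{j/m}$ with probability at most $(2y/\nu)^j$.*

**Observation 3.** *Let $(c,d)$ be uniform in a set $A\subseteq N(u)$ with $|A|>\ell$. For every subspace $Z$ of dimension at most $M^t/2$, we have $\Pr[\mathrm{dist}(v_c,Z)<\nu]\le\exp(-\Omega(M))$.*

*Proof.* Each value of $c$ has probability at most $|\mathcal B|/\ell\le\rho|\mathcal B|/D$. The bound of Lemma 6 thus grows by a factor of at most $\rho|\mathcal B|=\exp(O(m))$, which is absorbed when $\eta$ is small. $\square$

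**Lemma 8.** *The random pair $(K,W)$ is $2^{-L}$-spread, where $L=\lfloor M^t/2\rfloor$.*

*Proof.* Fix $A\subseteq N(u)$ with $\ell<|A|\le2\ell$. Draw independent uniform elements $(c_i,d_i)$ of $A$ for $i\le L$. Let $\mathcal E_i$ be the event $\|d_i-\Gamma v_{c_i}\|\le3\theta$, which holds whenever $(c_i,d_i)\in W$.

Condition on the first $i-1$ samples and on $\Gamma v_{c_1},\dots,\Gamma v_{c_{i-1}}$. By Observation 3, with probability $1-o(1)$ the vector $v_{c_i}$ is at distance at least $\nu$ from the span of its predecessors. In that case, $\Gamma v_{c_i}$ is conditionally Gaussian with covariance at least $(\nu^2/m)I$. By Observation 2, the conditional probability of $\mathcal E_i$ is therefore at most $o(1)+(6\theta/\nu)^m\le1/4$.

So all $L$ events hold with probability at most $4^{-L}$. Given any $\Gamma$ with $|A\cap W|>\ell$, they all hold with probability at least $2^{-L}$. The lemma follows by dividing. $\square$

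*Proof of Theorem 3.* Condition on the event of Lemma 7 to get a $2^{1-L}$-spread random plant. Use the budget $k$. Since $|K|\le k$, we have $\mathrm{OPT}=R$. By (1), Corollary 1 applies with $R_0=2\ell k$. For $T\le2^{M^t/4}$, it gives a plant with
$$\mathbb Ef(\sigma)/\mathrm{OPT}\le(2\ell k+1)/R=O(1/\rho)=n^{-\Omega(1)}.$$
Finally, run the construction with $\lceil t\rceil+1$ in place of $t$, and recall that $\log n=\Theta(M)$. $\square$

## C Proof of Theorem 4

We encode a satisfying assignment in the plant. The circuit does not know this assignment, but it can recover it from any query on which the plant matters. It must then evaluate $h_{K,W}$, despite the size limit in Definition 2.

**Lemma 9.** *Given a plant and a set $S$, the value $h_{K,W}(S)$ can be computed in polynomial time.*

*Proof.* Covers are closed under union and intersection, and $g_S$ is submodular on them by Observation 1. Submodular minimization therefore finds a minimizer $(U^*,X^*)$ over all covers, small or not. If its cost is at least $R$, return $R$. Otherwise the set $Y=U^*\setminus W$ has at most $R/\ell$ elements.

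Starting from $\bar X=\varnothing$, repeatedly add a vertex of $K$ that has at least $\ell/2$ neighbors in $\bar X\cup Y$. If $|\bar X|$ reached $2\tau$, we would have $\ell\tau\le e(\bar X)+e(K,Y)<\ell\tau$. So the process stops with $|\bar X|<2\tau$.

Let $(U,X)$ be an optimal small cover. By Observation 1, its intersection with $(U^*,X^*)$ is also an optimal small cover, so we may assume $U\subseteq U^*$. Each vertex of $X$ has at least $\ell$ neighbors in $X\cup Y$, since otherwise removing it from $X$ would lower the cost. Each vertex of $X\setminus\bar X$ therefore has more than $\ell/2$ neighbors in $X\setminus\bar X$. By (P2), that set is empty.

It thus suffices to minimize $g_S$ over the covers with $X\subseteq\bar X$, all of which are small, and truncate at $R$. $\square$

Use the construction of Section B.3 with $t=1$, so that $L=\lfloor M/2\rfloor$. Given a formula on $N$ variables, choose $M=\Theta(\sqrt{N\log N})$ so that $w=\lfloor M/\log_2M\rfloor$ satisfies $wM\ge N$. Encode each assignment $z$ as the coefficients of a polynomial $P_z$ of degree less than $w$ over $\mathbb F=\mathbb F_{2^M}$. Identify $[m]$ with $m$ distinct elements of $\mathbb F$.

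Draw a *codebook* of independent vectors $\gamma_{j,y}\sim\mathcal N(0,I_{2M}/m)$ for $j\in[m]$ and $y\in\mathbb F$. Let $\Gamma_z$ be the matrix whose $j$-th row is $\gamma_{j,P_z(j)}$, and let $(K_z,W_z)$ be the resulting pair. For each fixed $z$, the matrix $\Gamma_z$ has the distribution used in Section B.3. We store the codebook to accuracy $2^{-M}$, which suffices both for choosing the points $b_a$ and for the test below.

Call a tuple of vertices $(c_i,d_i)_{i\le L}$ *separated* if each $v_{c_i}$ is at distance at least $\nu$ from the span of its predecessors.

**Lemma 10.** *With probability $1-o(1)$ over the codebook, the following holds for every separated tuple. In time $2^{O(M)}$, one can compute a list containing every $z$ for which the tuple lies in $W_z$.*

*Proof.* Define the *error* of symbol $y$ in row $j$ to be
$$\Big(\frac mL\sum_{i\le L}\big((d_i)_j-\langle\gamma_{j,y},v_{c_i}\rangle\big)^2\Big)^{1/2}.$$
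For a fixed separated tuple, the vector $(\langle\gamma_{j,y},v_{c_i}\rangle)_{i\le L}$ satisfies the density bound of Observation 2. So the error is at most $5\theta$ with probability at most $100^{-L}\le2^{-2M}$. By independence, a given row has $M^2$ such symbols with probability at most $2^{-M^3}$. There are only $n^L=2^{O(M^2)}$ tuples. With probability $1-o(1)$, every row therefore has fewer than $M^2$ such symbols, for every separated tuple.

For each row, compute a set of candidate symbols by a test that accepts errors at most $4\theta$ and rejects errors above $5\theta$. Suppose the tuple lies in $W_z$. Then $\|d_i-\Gamma_zv_{c_i}\|\le3\theta$ for all $i$, so the squared error of $P_z(j)$ averages at most $9\theta^2$ over the rows. Hence $P_z(j)$ is a candidate in at least $m/3\ge w$ rows.

Try every set of $w$ rows and every choice of candidates in them, and interpolate. There are at most $2^m(M^2)^w=2^{O(M)}$ choices, and one of them gives $P_z$. $\square$

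*Proof of Theorem 4.* Add random affine equations over $\mathbb F_2$ to the formula, as in Valiant and Vazirani (1986). An unsatisfiable formula still has no solution. A satisfiable one has exactly one solution with probability $\Omega(1/N)$.

Hard-wire into a circuit the constrained formula, the codebook, and $2^M(|E|+2)$ independent uniform index tuples from $[2\ell]^L$. On input $S$, the circuit does the following.

1. It computes the sets $A_u(S)$, each in a fixed order.
2. For each $u$, it uses each index tuple to select a tuple of vertices from $A_u(S)$, skipping index tuples that are out of range. It runs the decoder of Lemma 10, with a time limit, on each selected tuple.
3. If some decoded $z$ solves the constrained formula, it runs the procedure of Lemma 9 on $(K_z,W_z)$ and $S$. Otherwise it returns $h_0(S)$.

The circuit can be built in time $2^{O(M)}$. If the formula is unsatisfiable, it computes $h_0$, and $\mathrm{OPT}\le2\ell k$.

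Suppose instead that there is a unique solution $z$. With probability at least $1/2-o(1)$, the pair $(K_z,W_z)$ is a plant and the conclusion of Lemma 10 holds. Condition on such a codebook and fix $S$.

If $|A_u(S)\cap W_z|\le\ell$ for all $u$, then both possible answers equal $h_{K_z,W_z}(S)$ by Lemma 3. Otherwise, take a vertex $u$ that violates this bound. Each index tuple selects a tuple inside $A_u(S)\cap W_z$ with probability at least $2^{-L}$. Conditioned on this, the tuple is separated with probability at least $1/2$, by Observation 3. So each trial finds $z$ with probability at least $2^{-M}$, and all trials fail with probability at most $\exp(-|E|-2)$.

A union bound over the $2^{|E|}$ inputs shows that, with constant probability, the circuit computes $h_{K_z,W_z}$ everywhere. It is then a valid instance with $\mathrm{OPT}=R$.

Since $R/(4\ell k)=\Omega(\rho)$, we can choose $\alpha>0$ with $n^\alpha\le R/(4\ell k)$. Run the assumed algorithm with a time limit, and accept if it returns a feasible sequence of value greater than $2\ell k$. We never accept an unsatisfiable formula. On a valid instance with $\mathrm{OPT}=R$, the expected value is at least $4\ell k$, so we accept with probability at least $1/R$. Repeating the whole reduction $O(NR)$ times decides satisfiability with bounded error in time $2^{O(M)}=2^{O(\sqrt{N\log N})}$. $\square$
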